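# Multiplicative Complexity of Cyclotomic Fast Fourier Transforms with Few Distinct Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclotomic fast Fourier transforms (CFFTs) repeat one short convolution many times, so they use few distinct constants. We ask how many multiplications a discrete Fourier transform of length $n=2^m-1$ over $\mathrm{GF}(2^m)$ needs when it is built from field additions and only $s$ different constant multipliers. For every fixed $s$ and the best choice of constants, the answer is $\Theta(n(\log n)^{1/s})$. If squarings and square roots are also allowed and are counted like multiplications, the answer becomes $\Theta(n\log\log n)$, and one constant attains it. Without squarings or square roots, $(\log n)^{\varepsilon}$ constants suffice for $O(n)$ multiplications for every fixed $\varepsilon>0$, and $\Omega(\log\log n)$ constants are necessary. The lower bounds allow unlimited additions. The upper bounds come from a CFFT that processes its cosets in batches and needs $(8+o(1))n$ multiplications, all by small powers of one field element, and $O(n\log^2 n\log\log n)$ additions.

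## 1. Introduction

Syndrome computation and root finding in Reed–Solomon decoders are discrete Fourier transforms (DFTs) over finite fields [1]. Every multiplication in such a transform has one operand that is known in advance. It can therefore be performed by a hard-wired XOR network or a look-up table. Each distinct constant then needs its own network or table, so the number of constants is a cost alongside the number of multiplications.

The cyclotomic fast Fourier transform (CFFT) of Trifonov and Fedorenko [2] does well in both respects. For $n=2^m-1$, Wu and Yan [3] showed that it needs $O(n(\log n)^{\log(3/2)})$ multiplications, and noted that its convolution modules can be reused. Fedorenko [4] reduced the count to $O(n\log\log n)$ when $m$ is a power of two. Computing the convolutions by interpolation on algebraic curves [5, 6] gives $O(n)$. The sets of constants in these algorithms are small, but they grow with $m$.

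It is natural to ask what can be done when the set of multipliers is not allowed to grow. With one constant, Horner's rule gives $O(n\log n)$ multiplications. With two, the method of Paterson and Stockmeyer [7] gives $O(n\sqrt{\log n})$. For general $m$, we know of no better published bound with any fixed number of constants. Nor do we know of a superlinear lower bound for these transforms.

In this paper, we determine the order of the multiplicative complexity of the $(2^m-1)$-point DFT for every fixed number $s$ of constants. It is $n(\log n)^{1/s}$. Thus three constants already give fewer multiplications, asymptotically, than the bound in [3], while no fixed number gives linear complexity. We also determine the effect of the Frobenius map. With squaring and square-root modules, whose uses are counted, the order is $n\log\log n$ for every fixed $s$. Our construction is elementary and makes no assumption on the factors of $m$ or $n$.

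## 2. Cyclotomic Fast Fourier Transforms

We recall the facts about CFFTs that we need. All logarithms are to base two, and all subspaces and dimensions are over $\mathrm{GF}(2)$.

Let $n>1$ be odd, let $m$ be the order of two modulo $n$, and let $K=\mathrm{GF}(2^m)$. An element $\alpha\in K$ of order $n$ generates $K$ as a field. The DFT of $\mathbf f\in K^n$ is the vector $\mathbf F=\mathbf H\mathbf f$ with
$$F_j=\sum_{i=0}^{n-1}f_i\alpha^{ij}.$$
The matrix $\mathbf H$ is invertible.

Split the residues modulo $n$ into cyclotomic cosets $\{c_i,2c_i,\dots,2^{m_i-1}c_i\}$, where $m_i$ divides $m$. Then
$$F_j=\sum_i L_i(\alpha^{jc_i}),\qquad L_i(y)=\sum_{a=0}^{m_i-1}f_{2^ac_i\bmod n}\,y^{2^a}.$$
Each $L_i$ is additive, and $\alpha^{jc_i}$ lies in $\mathrm{GF}(2^{m_i})$. It is therefore enough to evaluate $L_i$ on a normal basis $\{\gamma_i^{2^b}\}$ of this subfield and to add up the results. This gives the factorization [2]
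$$\mathbf H=\mathbf A\mathbf L\boldsymbol\Pi. \tag{1}$$
Here $\boldsymbol\Pi$ sorts the input by cosets, $\mathbf A$ is binary, and $\mathbf L$ is block diagonal with blocks $(\gamma_i^{2^{a+b}})_{a,b}$. Only $\mathbf L$ requires multiplications.

We use one normal basis for all cosets of size $m$, so their blocks are identical. If $c$ belongs to a shorter coset, then $\alpha^c$ lies in a proper subfield of $K$. Hence the shorter cosets contain fewer than $2^{m/2+1}$ indices in total.

## 3. Computational Complexities of CFFTs with Few Multipliers

A *module* is a $\mathrm{GF}(2)$-linear map $K\to K$. We consider the constant multipliers $x\mapsto\lambda x$ with $\lambda\in K$, the squarer $\sigma(x)=x^2$, and the square root $\sigma^{-1}$.

A *program* starts from $f_0,\dots,f_{n-1}$ and follows a fixed sequence of steps. Each step adds two earlier values or calls a module on an earlier value. The program must produce $\mathbf H\mathbf f$ for every $\mathbf f\in K^n$. It cannot multiply two variable values or access single bits of a symbol. For $s\ge1$, we define two complexities.

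- $M_s(n)$ is the least number of calls in a program whose modules are at most $s$ constant multipliers. The constants may be chosen freely for each $n$.
- $M_s^*(n)$ is the same quantity when $\sigma$ and $\sigma^{-1}$ are also available and their calls are counted.

The upper bounds of Sec. 3.1 are for $n=2^m-1$. The lower bounds of Sec. 3.2 hold for all odd lengths and all programs, whether or not they use (1).

### 3.1. Upper Bounds on the Multiplicative Complexities

Fix any $\beta\in K$ of degree $m$ over $\mathrm{GF}(2)$, and let $h=\lceil m/2\rceil$. Note that $h<m$. We call a multiplication by $\beta^e$ with $0\le e\le h$ a *shift*. We first compute the DFT with a linear number of shifts, and then simulate the shifts with the available modules.

A conventional CFFT treats the blocks of $\mathbf L$ separately. We treat $2^h$ blocks together. The first ingredient is the anticommutation relation of a Clifford algebra, which is the standard way to factor a sum of products into matrices [8]. Potechin [9] obtained a comparable saving from batching for branching programs. The second ingredient is a diagonal scaling that reduces one of the factors to three shifts per symbol.

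**Lemma 1.** *Any $N\times N$ matrix $\mathbf M$ over $K$ can be applied to $2^h$ vectors with at most eight shifts and $O(mN)$ additions per input symbol.*

*Proof.* Since $1,\beta,\dots,\beta^{2h-1}$ span $K$, there are binary matrices $\mathbf M_0,\dots,\mathbf M_{2h-1}$ such that
$$\beta^{1-h}\mathbf M=\sum_{e=0}^{h-1}\beta^e(\mathbf M_e+\beta^h\mathbf M_{h+e}). \tag{2}$$

Index the $2^h$ vectors by the subsets $T\subseteq\{0,\dots,h-1\}$. Let $\mathbf X_e$ be the binary $2^h\times2^h$ matrix that sends the unit vector of $T$ to that of $T\cup\{e\}$ if $e\notin T$, and to zero otherwise. Its transpose removes $e$.

For $e\ne e'$, the matrices $\mathbf X_e$ and $\mathbf X_{e'}^{\mathsf T}$ commute. The products $\mathbf X_e\mathbf X_e^{\mathsf T}$ and $\mathbf X_e^{\mathsf T}\mathbf X_e$ are the projections onto the sets that do and do not contain $e$. In characteristic two, we therefore have
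$$\mathbf X_e\mathbf X_{e'}^{\mathsf T}+\mathbf X_{e'}^{\mathsf T}\mathbf X_e=
\begin{cases}\mathbf I,&e=e',\\ \mathbf 0,&e\ne e'.\end{cases} \tag{3}$$
Define
$$\mathbf U=\sum_{e=0}^{h-1}\beta^{h-1+e}\,\mathbf X_e\otimes\mathbf I_N,\qquad
\mathbf V=\sum_{e=0}^{h-1}\mathbf X_e^{\mathsf T}\otimes(\mathbf M_e+\beta^h\mathbf M_{h+e}).$$
By (2) and (3),
$$\mathbf U\mathbf V+\mathbf V\mathbf U=\mathbf I_{2^h}\otimes\mathbf M. \tag{4}$$
The right-hand side is the map we want, so it suffices to apply each of $\mathbf U$ and $\mathbf V$ twice.

We have $\mathbf V=\mathbf V_0+\beta^h\mathbf V_1$, where $\mathbf V_0$ and $\mathbf V_1$ are binary with at most $hN$ ones in each row. Thus $\mathbf V$ costs one shift and $O(mN)$ additions per symbol.

To apply $\mathbf U$, let $r(T)\in\{0,\dots,h-1\}$ be the sum of the elements of $T$ modulo $h$. If $e\notin T$ and $T'=T\cup\{e\}$, then $r(T)+e=r(T')+ch$ with a carry $c\in\{0,1\}$. Hence
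$$\beta^{h-1+e}=\beta^{r(T')}\cdot\beta^{ch}\cdot\beta^{h-1-r(T)}.$$
Let $\mathbf B_c$ be the binary matrix with ones at those positions $(T',T)$ whose carry is $c$. Let $\mathbf G=\operatorname{diag}(\beta^{r(T)})$ and $\mathbf G'=\operatorname{diag}(\beta^{h-1-r(T)})$. Then
$$\mathbf U=\big(\mathbf G(\mathbf B_0+\beta^h\mathbf B_1)\mathbf G'\big)\otimes\mathbf I_N. \tag{5}$$
Each row of $\mathbf B_0$ or $\mathbf B_1$ has at most $h$ ones. Thus $\mathbf U$ costs three shifts and $O(m)$ additions per symbol, and (4) costs $2(3+1)=8$ shifts per symbol. ∎

For $n=2^m-1$, the matrix $\mathbf L$ has about $2^m/m$ identical blocks, far more than one batch requires. We apply Lemma 1, with $N=m$, to as many complete batches as possible.

The leftover blocks and the shorter cosets contain fewer than $m2^h+2^{m/2+1}$ symbols. We write each of their blocks as a polynomial in $\beta$ with binary matrix coefficients and use Horner's rule. This takes $m-1$ multiplications by $\beta$ and $O(m^2)$ additions per symbol. Altogether, the DFT needs at most
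$$8n+O(m^22^{m/2})=(8+o(1))n \tag{6}$$
shifts. It remains to simulate them.

**Theorem 2.** *Let $n=2^m-1$. The following bounds hold as $m\to\infty$, uniformly in the positive integers $s$ and $d$.*

*(a) $M_s(n)\le(8+o(1))\,s\,n\,m^{1/s}$.*

*(b) If $s\ge d\,m^{1/d}$, then $M_s(n)\le(8+o(1))\,d\,n$.*

*(c) $M_1^*(n)\le(24+o(1))\,n\log m$.*

*Proof.* Consider a shift by $\beta^e$, where $e<m$.

(a) Let $b=\lceil m^{1/s}\rceil$ and take the constants $\beta^{b^i}$ for $0\le i<s$. Writing $e$ in base $b$ expresses the shift by at most $s(b-1)<s\,m^{1/s}$ calls.

(b) Let $b=\lceil m^{1/d}\rceil$ and take the constants $\beta^{ab^i}$ for $1\le a<b$ and $0\le i<d$. There are fewer than $d\,m^{1/d}$ of them. The shift needs at most one call for each of the $d$ digits of $e$.

(c) Let $g=\lceil\log m\rceil$ and $e=\sum_{i<g}e_i2^i$ with binary digits $e_i$. Apply $\sigma^{-1}$ to the operand $x$ a total of $g-1$ times. Then, for $i=g-1,\dots,0$, multiply by $\beta$ if $e_i=1$, and square if $i>0$. The result is $\beta^ex$, and fewer than $3g$ calls are used.

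In each case the bound follows from (6). ∎

### 3.2. Lower Bounds on the Multiplicative Complexities

We run a program on inputs whose symbols lie in a subspace $W\subseteq K$, and count the linear conditions needed to keep all intermediate values in $W$. For a module $\psi$, define its *defect* by
$$\delta_W(\psi)=\dim W-\dim\{x\in W:\psi(x)\in W\}.$$
For a constant multiplier we write $\delta_W(\lambda)$.

We first show that no small subspace is nearly preserved by all powers of $\alpha$. The next lemma is an averaged form of known results on almost invariant subspaces [10, 11]. Its proof is a standard submodularity argument (see, e.g., [12]).

**Lemma 3.** *If $w=\dim W\le m/2$, then $\sum_{j=0}^{n-1}\dim(W\cap\alpha^jW)\le nw/2$.*

*Proof.* For a subspace $Y\subseteq K$, put
$$\Phi(Y)=\frac2n\sum_{j=0}^{n-1}\dim(Y\cap\alpha^jW)-\dim Y.$$
For any subspace $E$, we have $(Y\cap E)+(Y'\cap E)\subseteq(Y+Y')\cap E$. Taking dimensions with $E=\alpha^jW$ gives
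$$\Phi(Y)+\Phi(Y')\le\Phi(Y+Y')+\Phi(Y\cap Y').$$
The sum of two maximizers of $\Phi$ is therefore a maximizer, and there is a unique largest maximizer $Y_0$.

Since $\Phi(\alpha Y)=\Phi(Y)$, we have $\alpha Y_0=Y_0$. As $\alpha$ generates $K$, the space $Y_0$ is $\{0\}$ or $K$. Now $\Phi(\{0\})=0$ and $\Phi(K)=2w-m\le0$. Hence $\Phi(W)\le0$, which is the claim. ∎

**Lemma 4.** *Suppose that a program computes the DFT and that its calls are to the modules $\psi_1,\dots,\psi_t$, listed with repetition. If $w=\dim W\le m/2$, then*
$$\sum_{i=1}^t\delta_W(\psi_i)\ge\frac{nw}{4}.$$

*Proof.* Denote the sum by $D$. Every value in the program is a $\mathrm{GF}(2)$-linear function of $\mathbf f$. We follow the subspace of inputs $\mathbf f\in W^n$ for which all values computed so far lie in $W$.

An addition leaves this subspace unchanged. A call to $\psi_i$ confines its operand, which already lies in $W$, to a subspace of codimension $\delta_W(\psi_i)$ in $W$. It therefore lowers the dimension by at most $\delta_W(\psi_i)$. At the end we have a subspace $Z\subseteq W^n$ of codimension at most $D$ with $\mathbf HZ\subseteq W^n$.

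Let $\mathbf S$ be the cyclic permutation given by $(\mathbf S\mathbf f)_i=f_{i-1}$. It preserves $W^n$, so $Z'=Z\cap\mathbf S^{-1}Z$ has dimension at least $nw-2D$. The DFT of $\mathbf S\mathbf f$ has entries $\alpha^jF_j$. For $\mathbf f\in Z'$, it follows that $F_j\in W\cap\alpha^{-j}W$ for every $j$. Since $\mathbf H$ is injective, Lemma 3 gives
$$nw-2D\le\sum_{j=0}^{n-1}\dim(W\cap\alpha^{-j}W)\le\frac{nw}{2}.$$
Thus $D\ge nw/4$. ∎

We now need subspaces on which the available modules have small defects. Given constants $\lambda_1,\dots,\lambda_s$, let $P_d$ be the span of the monomials $\lambda^{\mathbf e}=\lambda_1^{e_1}\cdots\lambda_s^{e_s}$ of total degree $|\mathbf e|\le d$. Put $p_d=\dim P_d$, so that
$$1\le p_d\le\binom{d+s}{s}.$$
The monomials may satisfy linear relations. We handle these by a weak form of Macaulay's bound on Hilbert functions [13].

**Lemma 5.** *For all $d\ge0$ and $1\le i\le s$, we have $\delta_{P_d}(\lambda_i)\le\dfrac{s}{d+s}\,p_d$.*

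*Proof.* The case $d=0$ is clear. For $d\ge1$, the inclusion $\lambda_iP_{d-1}\subseteq P_d$ shows that the defect is at most $p_d-p_{d-1}$.

Order the exponent vectors first by total degree and then lexicographically. Call $\mathbf e$ *standard* if $\lambda^{\mathbf e}$ is not in the span of the earlier monomials. The set $E_d$ of standard vectors of degree at most $d$ has $p_d$ elements.

If $\mathbf e$ is not standard, multiplying its relation by $\lambda_j$ shows that it stays nonstandard when $e_j$ is increased. Hence lowering a positive coordinate of a standard vector by one gives a standard vector. For each $j$, this implies
$$\sum_{\mathbf e\in E_d}e_j\le\sum_{\mathbf e\in E_{d-1}}(e_j+1).$$
Sum over $j$ and cancel the terms $|\mathbf e|$ with $\mathbf e\in E_{d-1}$. We obtain $d(p_d-p_{d-1})\le s\,p_{d-1}$, which is equivalent to $(d+s)(p_d-p_{d-1})\le s\,p_d$. ∎

The spaces $P_d$ suffice when the modules are multipliers only. Squaring doubles degrees, so it calls for a different subspace. The next construction is a linear analogue of the usual Følner sets [14] of the Baumslag–Solitar group, whose defining relation is $\sigma\lambda\sigma^{-1}=\lambda^2$.

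**Lemma 6.** *Let $\ell\ge1$ be an integer with $\ell\,2^{(\ell+2)s}\le m/2$. Then there is a subspace $W$ of dimension $w$, with $0<w\le m/2$, on which each of $\lambda_1,\dots,\lambda_s,\sigma,\sigma^{-1}$ has defect at most $w/\ell$.*

*Proof.* Take $d=s(2^\ell-1)$, $P=P_d$ and $p=p_d$. Since $s!\ge(s/4)^s$, we have
$$p\le\binom{s2^\ell}{s}\le2^{(\ell+2)s},$$
and hence $\ell p\le m/2$. By Lemma 5, each given constant $\lambda$ has $\delta_P(\lambda)\le2^{-\ell}p$. Counting conditions over $2^i$ successive multiplications, as in the proof of Lemma 4, gives
$$\delta_P(\lambda^{2^i})\le2^{i-\ell}p. \tag{7}$$

For $v\in K$, consider the linear map
$$P^\ell\to K,\qquad (x_0,\dots,x_{\ell-1})\mapsto\sum_{i=0}^{\ell-1}\sigma^{-i}(vx_i).$$
Fix a nonzero tuple. Applying $\sigma^{\ell-1}$ to its image gives a nonzero polynomial in $v$ of degree at most $2^{\ell-1}$. The tuple is therefore in the kernel for at most $2^{\ell-1}$ values of $v$. There are fewer than $2^{\ell p}$ nonzero tuples, and $\ell p+\ell-1<m$. Thus some $v$ makes the map injective. For this $v$, let
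$$W=\bigoplus_{i=0}^{\ell-1}\sigma^{-i}(vP),\qquad w=\ell p.$$

Each of $\sigma$ and $\sigma^{-1}$ maps all but one of these summands into $W$, so its defect is at most $p$. For a constant $\lambda$, we have $\lambda\,\sigma^{-i}(vx)=\sigma^{-i}(v\lambda^{2^i}x)$. By (7),
$$\delta_W(\lambda)\le\sum_{i=0}^{\ell-1}2^{i-\ell}p<p.$$
Since $p=w/\ell$, the lemma follows. ∎

**Theorem 7.** *Let $n>1$ be odd and let $m$ be the order of two modulo $n$.*

*(a) For every $s\ge1$, we have $M_s(n)\ge\frac1{12}\,n\,m^{1/s}$.*

*(b) For fixed $s$ and $m\to\infty$, we have $M_s^*(n)\ge\big(\frac1{4s}-o(1)\big)\,n\log m$.*

*Proof.* (a) Since $m\ge2$, there is a largest $d\ge0$ with $\binom{d+s}{s}\le m/2$. Lemmas 4 and 5 with $W=P_d$ show that any program makes at least $n(d+s)/(4s)$ calls. It remains to check that
$$m\le\big(3(d+s)/s\big)^s. \tag{8}$$
By the choice of $d$, we have $m<2\binom{d+s+1}{s}$.

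- For $s=1$, this gives $m\le2d+3\le3(d+1)$.
- For $s=2$, it gives $m<(d+2)(d+3)\le\frac94(d+2)^2$.
- For $s\ge3$, the numbers $d+2,\dots,d+s+1$ have mean at most $d+s$, so $m<2(d+s)^s/s!$. Then (8) follows from $s!\ge2(s/3)^s$.

(b) Lemmas 4 and 6 show that any program makes at least $n\ell/4$ calls. For fixed $s$, the largest $\ell$ allowed in Lemma 6 is $(1-o(1))(\log m)/s$. ∎

Theorems 2 and 7 together give our main result.

**Corollary 8.** *For $n=2^m-1$ and every fixed $s\ge1$,*
$$M_s(n)=\Theta\big(n(\log n)^{1/s}\big),\qquad M_s^*(n)=\Theta(n\log\log n).$$
*If $s$ may grow with $n$, then $M_s(n)=O(n)$ holds whenever $s\ge(\log n)^\varepsilon$ for a fixed $\varepsilon>0$, and it requires $s=\Omega(\log\log n)$.*

For the last sentence, take a fixed $d>1/\varepsilon$ in Theorem 2(b), and note that Theorem 7(a) forces $m^{1/s}$ to be bounded.

### 3.3. Additive Complexities

The savings in multiplications do not require a quadratic number of additions. By Sec. 3.1, applying $\mathbf L$ takes $O(nm^2)$ additions, and the simulation of the shifts takes none.

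For $\mathbf A$ we use standard tools. An XOR circuit that computes $\mathbf A\mathbf v$ for binary $\mathbf v$ also computes it for $\mathbf v\in K^n$, once its gates are read as field additions. By (1),
$$\mathbf A\mathbf v=\mathbf H\boldsymbol\Pi^{-1}\mathbf L^{-1}\mathbf v.$$
Represent field elements in a polynomial basis. For binary $\mathbf v$, each bit of $\mathbf L^{-1}\mathbf v$ is a sum of at most $m$ input bits, so this vector costs $O(nm^2)$ XOR gates.

To apply $\mathbf H$, put $\omega=\alpha^{(n+1)/2}$ and use Bluestein's identity [15]
$$\alpha^{ij}=\omega^{-i^2}\omega^{(i+j)^2}\omega^{-j^2}.$$
It reduces $\mathbf H$ to two diagonal scalings and one product by a fixed polynomial of degree less than $2n$. Allotting $2m$ bits to each coefficient turns this into a product of binary polynomials of degree $R=O(nm)$.

Schönhage's algorithm [16] computes that product with $O(R\log R\log\log R)$ operations. It is bilinear, so it needs only XOR gates when one factor is fixed. The scalings and the reductions in $K$ cost $O(nm^2)$ further gates.

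Thus all the bounds of Theorem 2 are attained with $O(n\log^2n\log\log n)$ additions. This is below the bound $O(n^2/(\log n)^{\log(8/3)})$ of [3]. We have not tried to optimize it.

### 3.4. Discussions

Table 1 compares our bounds with those from earlier methods. The numbers of constants for [3] and [4] are read off from their convolution algorithms. The row for [5, 6] uses a bilinear convolution algorithm of linear rank on the full cosets and Horner's rule on the others.

**Table 1.** Complexities of $(2^m-1)$-point DFTs over $\mathrm{GF}(2^m)$. The parameters $s$ and $\varepsilon$ are fixed.

| Algorithm | Restriction | Distinct constants | Module calls |
|---|---|---|---|
| Horner's rule | none | $1$ | $O(n\log n)$ |
| Paterson–Stockmeyer [7] | none | $2$ | $O(n\sqrt{\log n})$ |
| CFFT as analyzed in [3] | none | $O((\log n)^{\log3})$ | $O(n(\log n)^{\log(3/2)})$ |
| Fedorenko [4] | $m$ a power of two | $O(\log n)$ | $O(n\log\log n)$ |
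| CFFT with [5, 6] | none | $O(\log n)$ | $O(n)$ |
| This paper | none | $s$ | $\Theta(n(\log n)^{1/s})$ |
| This paper | none | $(\log n)^\varepsilon$ | $\Theta(n)$ |
| This paper | $\sigma,\sigma^{-1}$ available and counted | $s$ | $\Theta(n\log\log n)$ |

The first two rows apply to any matrix over $K$. One writes the matrix as $\sum_{e<m}\alpha^e\mathbf H_e$ with binary $\mathbf H_e$. Horner's rule then takes $(m-1)n$ multiplications. With $b=\lceil\sqrt m\rceil$, computing $\alpha^i\mathbf f$ for $i<b$ and applying Horner's rule in $\alpha^b$ takes at most $2(b-1)n$.

Theorem 7(a) is therefore tight, up to a constant, for $s\le2$ at every odd length. This includes the lengths with only two cosets singled out in [3]. There $m=n-1$, and the complexities have orders $n^2$ and $n^{3/2}$.

For $s\ge3$, the structure of the DFT is essential. In a program with $t$ multiplications, every multiplier operand and every output is a sum of some of the $n$ inputs and $t$ products. Such programs compute at most $2^{(n+t)^2}s^t2^{sm}$ of the $2^{mn^2}$ matrices. For fixed $s$, most matrices thus need $\Omega(n\sqrt m)$ multiplications. The DFT needs fewer because the CFFT reduces it to many copies of one block.

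The effect of the Frobenius map depends on how it is charged. Theorem 7(b) applies whenever each squaring and square root has a fixed positive cost. If they are free, one constant can give linear complexity.

Indeed, suppose that two is a primitive root modulo an odd prime power $q$, and let $m=\varphi(q)$ and $n=2^m-1$. This covers all $m=2\cdot3^a$. Choose $\beta$ of order $q$, so that it has degree $m$. If $e$ is prime to $q$, then $e\equiv2^i\pmod q$ for some $i$, and
$$\beta^ex=\sigma^i\big(\beta\,\sigma^{-i}(x)\big). \tag{9}$$
Otherwise, both $e-1$ and $1$ are prime to $q$. By (6), the DFT then takes at most $(16+o(1))n$ multiplications, all by $\beta$. This order is optimal, since Lemma 4 with $W=\mathrm{GF}(2)$ gives the lower bound $n/4$ even with free squarings.

Several questions remain. When $s$ grows, our bounds on $M_s(n)$ differ by a factor $O(s)$. The number of constants needed for linear complexity is located only between the orders $\log\log n$ and $(\log n)^\varepsilon$. We also do not know whether Theorem 7(a) is tight for $s\ge3$ at all lengths, or whether free squarings and one constant give linear complexity for every $m$.

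## 4. Hardware Implementations of CFFTs

Identity (4) describes a datapath with two branches. One applies $\mathbf V$ and then $\mathbf U$, and the other applies them in the opposite order. The same two units can serve both branches and all batches. A batch holds $m2^h=O(\sqrt n\log n)$ symbols. The unit $\mathbf U$ does not depend on the convolution, and by (5) its addition network follows the edges of an $h$-dimensional cube.

In the polynomial basis generated by $\beta$, the shifts are inexpensive. If the minimal polynomial of $\beta$ is a trinomial, a multiplication by $\beta$ takes one XOR gate. Every shift then takes at most $\lceil m/2\rceil$ gates, fewer than one field addition. In a normal basis, each $\sigma^i$ is a rotation of the bits. For the values of $m$ covered by (9), one hard-wired multiplier between two rotators therefore performs all the multiplications.

The lower bounds limit serial and partly parallel designs. Consider an architecture with a fixed schedule, built from field adders, symbol registers, symbol multiplexers and $s$ hard-wired multipliers, each used at most once per clock cycle. By Theorem 7(a), it needs at least $n\,m^{1/s}/(12s)$ cycles to compute a DFT, however many adders and registers it has.

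Our upper bounds are asymptotic. For $m=12$, the algorithm of [4] uses only 24 multiplications on a block of 12 symbols, so it is preferable when its constants are all available. The batched CFFT is of interest when the field is large and the supply of distinct multipliers is limited.
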